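# Watermark Removal versus Game Solving under Perturbed Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed regret minimization watermarks a game-playing strategy while the strategy is being computed. A thief can always obtain an unmarked strategy by solving the game again, so the watermark protects its owner only if cleaning a stolen copy is not much cheaper than that. We ask how much computation the stolen copy saves, and we answer the question for large Gaussian matrix games, counting game traversals and leaving all other computation free. An attacker who holds the watermarked strategy, makes $T$ traversals, and outputs a strategy of exploitability $\epsilon$ removes only an $O(T\epsilon^{1/3})$ fraction of the watermark. Solving the game from scratch takes $\tilde O(\epsilon^{-1/3})$ traversals. Theft therefore saves at most a logarithmic factor. In contrast, if the self-play expected utilities are also stolen, then $O(\log n)$ traversals remove 99% of the original watermark at a constant-factor cost in exploitability.

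## Introduction

Strong strategies for large games are expensive to compute and easy to copy. Kim, Fang, and Sandholm (2026) proposed protecting them with the green-list watermark of Kirchenbauer et al. (2023). Kim and Sandholm (2026) extended this to imperfect information through *perturbed regret minimization*, which gives the learner a small bonus for secretly chosen green actions. They bounded the cost in exploitability. They left open whether side information such as expected utilities can defeat the watermark, and suggested that this would require a breakthrough in equilibrium finding.

The rules of a game are public, so no watermark can stop a thief who is willing to solve the game. This raises a quantitative question: *how much does a stolen, watermarked strategy help in computing an unmarked strategy of the same quality?* One might expect it to help a great deal. The stolen strategy is nearly optimal, and the watermark is a tiny bias on top of it.

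In this paper, we show that in a typical matrix game it helps by at most a logarithmic factor. An attacker with $T$ traversals learns so little about the green list that it must move the strategy a distance of order $1/T$ to halve the watermark. Every move of that length costs exploitability of order $1/T^3$. We then give a solver that reaches this exploitability with nearly the same budget and no stolen strategy. Finally, we show that self-play expected utilities do defeat the watermark, by a simple attack.

## Notation and Background

This section fixes the games, the watermark, and the measure of cost.

### Random Matrix Games

For $u,v\in\mathbb R^n$, let $\langle u,v\rangle=u^\top v/n$, $\|u\|=\langle u,u\rangle^{1/2}$, and $u\otimes v=uv^\top/n$. Distances and unit vectors refer to $\|\cdot\|$, and $|\cdot|$ is the ordinary Euclidean norm. Scalar functions act entrywise, and $u=u_+-u_-$ with $u_\pm\ge0$. The projections onto a subspace $U$ and onto its complement are $P_U$ and $P_U^\perp$.

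We represent mixed strategies as densities, so the strategy space is $\mathcal X=\{x\ge0:\langle\mathbf 1,x\rangle=1\}$. The row player receives $\langle x,Ay\rangle$, where $A\in\mathbb R^{n\times n}$ has independent $N(0,1/n)$ entries. In these units, a typical unused action loses $\Theta(1)$ against the equilibrium. The exploitability of a row strategy is
$$\operatorname{ex}(x)=\operatorname{val}(A)-\min_j(A^\top x)_j .$$
Almost every matrix game has a unique equilibrium, which is strictly complementary and has supports of equal size (cf. Bohnenblust, Karlin, and Shapley 1950). We denote the equilibrium of $A$ by $(x^*,y^*)$.

### Perturbed Regret Minimization

Each action is independently green with a fixed probability $\gamma\in(0,1)$. The row player's key $g\in\mathbb R^n$ equals $1$ on green actions and $-\gamma/(1-\gamma)$ on red ones. The column player's key $h$ is defined in the same way. The two regret minimizers observe their utilities plus $\delta g$ and $\delta'h$, respectively. Kim and Sandholm take $\delta'=\delta$, and we allow any $\delta'\in[0,\delta]$.

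Up to constants that do not affect regret, these are the utilities of the zero-sum game
$$A'=A+\delta\, g\otimes\mathbf 1-\delta'\,\mathbf 1\otimes h .$$
For any choice of regret minimizers, the average strategies thus converge to the equilibrium $(x_w,y_w)$ of $A'$.

The *score* of $x$ is $s(x)=\langle g,x\rangle$. Strategy $x$ plays green with probability $\gamma+(1-\gamma)s(x)$, so the detector's z-score after $N$ plays has mean $s(x)\sqrt{N(1-\gamma)/\gamma}$.

Constants $c,C>0$ depend only on $\gamma$ and may change between lines. We assume
$$n^{-1/10}\le\delta\le\delta_0,\qquad n^{-1/10}\le\epsilon\le\epsilon_0$$
for small constants $\delta_0,\epsilon_0$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### Traversals

In one *traversal*, an algorithm submits a unit vector $u$ and receives $Au$, and then submits a unit vector $v$ and receives $A^\top v$. This is the work of one iteration of CFR or one computation of best responses. We model round-off by adding independent $N(0,\eta^2)$ noise to each returned entry, where $\eta=e^{-\sqrt n}$. Algorithms access $A$ only through traversals and are otherwise unrestricted.

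### Shortcomings in the Literature

The two papers on game watermarks discuss attacks but prove no lower bound on their cost. Zhang et al. (2024) remove general watermarks by a random walk guided by a quality oracle. In a game, each quality check costs a traversal, so the number of checks is what matters.

The closest positive result is that of Christ et al. (2024) for language-model weights. They argue, as we will, that an attacker who cannot find the key direction must move far. They *assume* that the attacker is uncertain about what good models look like. Our attacker can evaluate any strategy and compute gradients, so its uncertainty has to be proved.

For worst-case games with bounded payoffs, the deterministic traversal complexity is $\tilde\Theta(\epsilon^{-2/3})$ (Kornowski and Shamir 2024; Karmarkar, O'Carroll, and Sidford 2026). Wu and Fang (2026) give randomized lower bounds. These results concern the difficulty of *finding* a good strategy, whereas our attacker starts with one.

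## Watermark Removal versus Game Solving

An *attacker* is a randomized algorithm that knows $\gamma,\delta,\delta'$ and receives $x_w$ exactly. It makes $T\ge1$ traversals and outputs $x'\in\mathcal X$. It is not given the keys or $y_w$.

### Analysis

All omitted proofs are in Appendix A. We first determine the strength and the cost of the watermark.

**Proposition 1.** *W.h.p.,*
$$s(x_w)=\frac{\gamma}{\sqrt2\,(1-\gamma)}\,\delta+O(\delta^2),\qquad c\,\delta'\le\operatorname{ex}(x_w)\le\epsilon_w:=C(\delta'+\delta^2).$$

*Remark 1.* The watermark is therefore detected in $O(\delta^{-2})$ plays. Its first-order cost comes entirely from the *opponent's* perturbation. Setting $\delta'=0$ keeps the same score to first order and lowers the exploitability from $\Theta(\delta)$ to $O(\delta^2)$. Abe et al. (2025) found a related advantage of one-sided perturbation for strongly convex regularizers.

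Next, we show that good strategies cannot be far apart.

**Proposition 2.** *W.h.p., every $x\in\mathcal X$ with $\operatorname{ex}(x)\le\epsilon$ satisfies $\|x-x^*\|\le C\epsilon^{1/3}$.*

The main step bounds how well an attacker can aim at the key.

**Proposition 3.** *For every attacker, w.h.p.,*
$$|s(x')-s(x_w)|\le C\,\delta\,T\,\|x'-x_w\| .$$

*Remark 2.* On the support of $x_w$, the vector $Ay_w+\delta g$ is constant. An attacker whose queries come within distance $1/R$ of $y_w$ thus sees $\delta g$ through noise of size $1/R$. The proof shows that $R=O(T)$ for $T\le1/\delta$, even when $x_w$ is known.

Together, the propositions give our lower bound.

**Theorem 1.** *Let $\epsilon\ge\epsilon_w$. For every attacker, w.h.p.,*
$$\operatorname{ex}(x')\le\epsilon\quad\Longrightarrow\quad s(x')\ge\big(1-CT\epsilon^{1/3}\big)\,s(x_w).$$

*Proof.* Both $x_w$ and $x'$ have exploitability at most $\epsilon$, so $\|x'-x_w\|\le C\epsilon^{1/3}$ by Proposition 2. Apply Proposition 3 and use $s(x_w)\ge c\delta$. ∎

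### Solving from Scratch

We now match this bound without using $x_w$. Let $Z\sim N(0,1)$ and $\lambda=c\epsilon^{1/3}$. Define $F(z)=(z+\lambda)/2$ for $|z|\le\lambda$ and $F(z)=z_+$ otherwise. Define $G(z)=(z-\kappa)_+$, where $\kappa\ge0$ solves $\mathbb EF(Z)^2\cdot\mathbb EG(Z)^2=1/4$.

**Algorithm 1.** Set $y^{(1)}=\mathbf 1$ and $T=\lceil C\lambda^{-1}\log(1/\lambda)\rceil$. For $t=1,\dots,T$, draw fresh standard Gaussian vectors $\omega,\omega'$ and do the following.

1. Extend the orthonormal list $u_1,\dots,u_{t-1}$ by $u_t$ so that $y^{(t)}=\sum_{l\le t}\alpha^{(t)}_lu_l$. With $V=\operatorname{span}(v_1,\dots,v_{t-1})$, set $\xi_t=P_V^\perp Au_t+P_V\omega$.
2. Let $x^{(t)}$ be $F(\sum_l\alpha_l^{(t)}\xi_l)$, rescaled to unit norm.
3. Extend the orthonormal list $v_1,\dots,v_{t-1}$ by $v_t$ so that $x^{(t)}=\sum_{l\le t}\beta^{(t)}_lv_l$. With $U=\operatorname{span}(u_1,\dots,u_t)$, set $\zeta_t=P_U^\perp A^\top v_t+P_U\omega'$.
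4. Let $y^{(t+1)}$ be $G(-\sum_l\beta_l^{(t)}\zeta_l)$, rescaled to unit norm.

Finally, apply the repair step of Lemma 3 to $x^{(T)}$ and rescale the result into $\mathcal X$.

This is a form of approximate message passing (Bayati and Montanari 2011; Bolthausen 2014). Our analysis uses a Gaussian decomposition in the style of Li and Wei (2022). The function $F$ is chosen to yield contraction at rate $\lambda$ while costing only $O(\lambda^3)$ in exploitability.

**Theorem 2.** *Algorithm 1 makes $O(\epsilon^{-1/3}\log(1/\epsilon)+\log n)$ traversals. W.h.p., its output has exploitability at most $\epsilon$ and score $o(\delta)$.*

**Corollary 1.** *Let $\epsilon_w\le\epsilon\le(\log n)^{-3}$. Consider the task of producing, with probability at least $1/2$, a strategy with exploitability at most $\epsilon$ and score at most $s(x_w)/2$. The number of traversals needed lies between $c\epsilon^{-1/3}$ and $C\epsilon^{-1/3}\log(1/\epsilon)$, whether or not the algorithm is given $x_w$.*

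### Attacking with Expected Utilities

One additional vector changes the answer.

**Theorem 3.** *Let $\delta'=\delta$. There is an algorithm that receives $x_w$ and the self-play expected utilities $Ay_w$, makes $O(\log n)$ traversals, and w.h.p. outputs $x'\in\mathcal X$ with*
$$|s(x')|\le s(x_w)/100,\qquad \operatorname{ex}(x')\le C\operatorname{ex}(x_w).$$

## Discussion

### What Must Stay Secret

Theorems 1 and 3 show that the self-play opponent $y_w$ should be guarded as closely as the key, since one traversal turns it into $Ay_w$. In particular, Theorem 1 does not extend to the theft of the whole profile $(x_w,y_w)$. An owner who needs only one seat should discard $y_w$. By Remark 1, that owner should also leave the opponent unperturbed.

### Scope

Our results concern random games with one decision point per player. A corresponding lower bound cannot hold for every game, because some games have no detectable watermark of low exploitability. We also assume that the owner releases the limit $x_w$. An average taken after finitely many iterations might leak more.

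## Conclusions and Future Research

In large Gaussian games, removing the watermark from a stolen strategy costs as many traversals as solving the game, up to a logarithmic factor. The guarantee fails once the self-play utilities leak. It remains open whether the same holds for deep extensive-form games, and how hard the cheaper watermark with $\delta'=0$ is to remove once its key is known.

## Appendix A. Omitted Proofs

Throughout, $W$ is an independent matrix with $N(0,1/n)$ entries. We use standard concentration inequalities and the following form of Gordon's inequality (Gordon 1985; Thrampoulidis, Oymak, and Hassibi 2015). For compact $D,Y$, continuous $\psi$, a projection $\Pi$, and independent standard Gaussian vectors $\xi,\zeta$,
$$\Pr\Big[\max_{d\in D}\min_{y\in Y}\langle d,W\Pi y\rangle+\psi(d,y)\ge t\Big]\le2\Pr\Big[\max_{d\in D}\min_{y\in Y}\|\Pi y\|\langle\xi,d\rangle+\|d\|\langle\zeta,\Pi y\rangle+\psi(d,y)\ge t\Big].$$
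We call the max-min on the right the *auxiliary value*.

### A.1 Planting the Equilibrium

Let $t=n^{-1/2}\log n$. We first show that $|\operatorname{val}(A)|\le t$ w.h.p. If $\operatorname{val}(A)\ge t$, then the max-min of $\langle x,Ay\rangle-t\langle\mathbf 1,x\rangle\langle\mathbf 1,y\rangle$ over nonnegative unit vectors is nonnegative. In the auxiliary problem, take $y=\zeta_-/\|\zeta_-\|$, which has $\langle\mathbf 1,y\rangle\ge1/2$ w.h.p. The auxiliary value is then at most $\|(\xi-t/2)_+\|-\|\zeta_-\|$, which is negative w.h.p. The lower bound is symmetric.

In this subsection we also allow $\delta=\delta'=0$. Put $\Delta=\delta+n^{-1/2}\log n$ and
$$\nu=\operatorname{val}(A'),\qquad K=\nu\,\mathbf 1\otimes\mathbf 1-\delta\, g\otimes\mathbf 1+\delta'\,\mathbf 1\otimes h,\qquad B=A-K .$$
Then $|\nu|\le C_0\Delta$ w.h.p., and $B$ has value zero and equilibrium $(x_w,y_w)$.

Let $k$ be the support size. Let $a_+$ and $b_+$ be the positive multiples of $x_w$ and $y_w$ with independent $\chi_k$ Euclidean lengths. Set $\hat x=a_+/\|a_+\|$, $\hat y=b_+/\|b_+\|$, $a_-=-B\hat y$, and $b_-=B^\top\hat x$. By complementarity, this defines vectors $a,b$, and
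$$x_w=a_+/\langle\mathbf 1,a_+\rangle,\qquad A\hat y=-a_-+K\hat y,\qquad A^\top\hat x=b_-+K^\top\hat x.\tag{1}$$

We compare the true law with two laws $Q^\circ$ and $Q$. Under both, $a,b,g,h,\nu$ are independent, $a$ and $b$ are standard Gaussian, $\nu$ is uniform on $[-C_0\Delta,C_0\Delta]$, and (1) holds. The remaining block of the matrix is specified as follows:

- Under $Q^\circ$, $P_{\hat x}^\perp BP_{\hat y}^\perp=P_{\hat x}^\perp WP_{\hat y}^\perp$.
- Under $Q$, $P_{\hat x}^\perp AP_{\hat y}^\perp=P_{\hat x}^\perp WP_{\hat y}^\perp$.

The half-normal form of the equilibrium agrees with the prediction of Berg and Engel (1998).

**Lemma 1.** *There is a constant $C_1$ such that any event of probability at most $e^{-C_1n\Delta^2}$ under $Q^\circ$ or under $Q$ has true probability $o(1)$.*

*Proof.* Let $\varphi$ denote standard Gaussian densities, and let $N=\sqrt nB$. Discard the event of probability $o(1)$ on which $|\nu|>C_0\Delta$ or one of $\langle\mathbf 1,A\mathbf 1\rangle$, $\langle g,A\mathbf 1\rangle$, $\langle\mathbf 1,Ah\rangle$ exceeds $\Delta$ in absolute value. Elsewhere, $\|K\|_F\le C\Delta$ and
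$$\varphi(\sqrt nA)/\varphi(N)=\exp\big(-n\operatorname{tr}(A^\top K)+n\|K\|_F^2/2\big)\le e^{Cn\Delta^2}.$$

Fix $g,h$ and supports $I,J$ of size $k$. The block $N_{IJ}$ has rank $k-1$, with positive left and right null vectors $p,q$ of Euclidean length one. As coordinates for $\sqrt nA$, use $\nu$, $p$, $q$, the restriction $M:q^\perp\to p^\perp$ of $N_{IJ}$, and the entries $N_{\rm out}$ outside the block.

Moving $q$ changes $N_{IJ}$ by $-(M\,dq)q^\top$, and moving $p$ changes it by $-p(M^\top dp)^\top$. Only $\nu$ moves the component along $pq^\top$. The Jacobian is therefore triangular, with determinant
$$\det(M)^2(\mathbf 1^\top p)(\mathbf 1^\top q)/\sqrt n\le\sqrt n\det(M)^2 .$$

Under $Q^\circ$, these supports have probability $4^{-n}$. Given them, $p$ and $q$ are uniform on spherical orthants of area $2^{-k}\omega_k$, where $\omega_k=2\pi^{k/2}/\Gamma(k/2)$. The matrix $M$ is standard Gaussian, and $N_{\rm out}$ is standard Gaussian conditioned on $2(n-k)$ independent signs. The powers of two cancel, so the $Q^\circ$-density is $\omega_k^{-2}\varphi(M)\varphi(N_{\rm out})/(2C_0\Delta)$.

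We have $\varphi(N)=(2\pi)^{1/2-k}\varphi(M)\varphi(N_{\rm out})$, and the duplication formula gives
$$\omega_k^2(2\pi)^{1/2-k}(k-1)!=2\sqrt2\,\Gamma(\tfrac{k+1}2)/\Gamma(\tfrac k2)\le2\sqrt k .$$
The ratio of the true density to the $Q^\circ$-density is thus at most $Cn\,e^{Cn\Delta^2}\det(M)^2/(k-1)!$. Under $Q^\circ$, $\det(M)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_{k-1}$ variables, so $\det(M)^2/(k-1)!$ has second moment $k(k+1)/2$. Cauchy–Schwarz gives
$$\Pr(E)\le o(1)+e^{Cn\Delta^2}Q^\circ(E)^{1/2}.$$
Finally, $Q^\circ$ and $Q$ differ by a Gaussian mean shift of Frobenius norm at most $C\Delta$. Hence $Q^\circ(E)\le e^{Cn\Delta^2}Q(E)^{1/2}$. ∎

By Lemma 1 and Bernstein's inequality, w.h.p.,
$$\|a_+\|=\tfrac1{\sqrt2}+O(\Delta),\qquad\langle\mathbf 1,a_+\rangle,\ \langle\mathbf 1,b_-\rangle=\tfrac1{\sqrt{2\pi}}+O(\Delta),\qquad\|x_w\|=\sqrt\pi+O(\Delta).\tag{2}$$
Likewise, both supports contain both colors w.h.p. The case $\delta=0$ shows that $\|x^*\|,\|y^*\|=O(1)$ w.h.p.

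### A.2 Proof of Proposition 1

Let $m=A\mathbf 1+\delta g$ and $\sigma^2=\gamma/(1-\gamma)$. The vector $A\mathbf 1$ is standard Gaussian and independent of $AP_{\mathbf 1}^\perp$. The triple $(m,AP_{\mathbf 1}^\perp,h)$ determines $A'$ and hence $x_w$. Given this triple, the $g_i$ are independent, and Bayes' rule gives
$$\mathbb E[g_i\mid m_i]=\delta\sigma^2m_i+O\big(\delta^2(1+m_i^2)\big).$$
Since $\|x_w\|=O(1)$, Cauchy–Schwarz and Chebyshev's inequality give $s(x_w)=\delta\sigma^2\langle m,x_w\rangle+O(\delta^2)$ w.h.p. By (2),
$$\langle m,x_w\rangle=\langle B^\top x_w,\mathbf 1\rangle+O(\delta)=\|x_w\|\langle b_-,\mathbf 1\rangle+O(\delta)=1/\sqrt2+O(\delta).$$
This proves the formula for the score.

The strategy $x_w$ maximizes $\min_j(A^\top x-\delta'h)_j+\delta s(x)$. Comparing it with $x^*$ gives
$$\operatorname{ex}(x_w)\le\delta\big(s(x_w)-s(x^*)\big)+\delta'/(1-\gamma).$$
As $x^*$ is independent of $g$, we have $s(x^*)=o(\delta)$ w.h.p., and the upper bound follows.

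For the lower bound, note that
$$\nu\le\langle x_w,A'y^*\rangle\le\operatorname{val}(A)+\delta s(x_w)-\delta'\langle h,y^*\rangle,$$
and that $\langle h,y^*\rangle=o(1)$ w.h.p. For a red $j$ in the support of $y_w$,
$$(A^\top x_w)_j=\nu-\delta s(x_w)+\delta'h_j\le\operatorname{val}(A)-c\delta'.\qquad∎$$

### A.3 Proof of Proposition 2

Take $\delta=\delta'=0$ and work under $Q^\circ$. Every strategy with exploitability at most $\epsilon$ lies in the convex cone
$$\mathcal C=\{x\ge0:B^\top x\ge-\epsilon\langle\mathbf 1,x\rangle\mathbf 1\},$$
and this cone contains $a_+$. Let $r=C\epsilon^{1/3}$ and
$$D=\{d\perp a_+:\|d\|=r/\sqrt2,\ a_++d\ge0\}.$$

It suffices to show that $\mathcal C$ misses $a_++D$. Convexity then forces every $\alpha a_++d\in\mathcal C$ with $d\perp a_+$ to satisfy $\|d\|\le\alpha r/\sqrt2$. For a point of $\mathcal X$, this and (2) give $\|x-x^*\|=O(r)$.

Let $Y$ be the set of $y\ge0$ with $\|y\|\le1$ that vanish where $b<0$, and let $\Pi=P_{\hat y}^\perp$. If $d\in D$ and $a_++d\in\mathcal C$, then for every $y\in Y$,
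$$\langle a_++d,By\rangle=\langle d,W\Pi y\rangle-\langle a_-,d\rangle\langle\hat y,y\rangle\ge-\epsilon .$$
We bound the corresponding auxiliary value $\Phi$. The estimates below hold up to $O(n^{-2/5})$, except with probability $e^{-cn^{1/5}}$, which is small enough for Lemma 1.

Put $q=r/8$ and choose $y=(b-q\zeta)_+\mathbb 1_{b>0}\in Y$. Jensen's inequality gives $\langle\hat y,y\rangle\ge1/\sqrt2$. Also, $\|\Pi y\|\le\|y-b_+\|\le q/\sqrt2$. Gaussian integration by parts gives
$$\langle\zeta,\Pi y\rangle=-q\Pr[b_1>0,\ b_1>q\zeta_1]\le-q/2+q^2/(2\pi).$$
Since $\langle a_-,d\rangle\ge0$ on $D$,
$$\sqrt2\,\Phi\le\max_{d\in D}\big(q\langle\xi,d\rangle-\langle a_-,d\rangle\big)_+-\frac{rq}2+\frac{rq^2}{2\pi}.$$

On $D$ we have the identity
$$q\langle\xi,d\rangle-\langle a_-,d\rangle=\frac{qr}4+\frac1n\sum_i\Big(q\xi_id_i-(a_i)_-d_i-\frac q{2r}d_i^2\Big).$$
Maximize each summand over $d_i\ge-(a_i)_+$. The maximum is $\frac q{2r}\big(r^2\xi_i^2-(a_i+r\xi_i)_-^2\big)$ if $a_i>0$, and it is $\frac r{2q}(q\xi_i+a_i)_+^2$ if $a_i<0$. Since
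$$\mathbb E\big[(t\xi_1-a_1)_+^2\mathbb 1_{a_1>0}\big]=t^3/(3\pi)+O(t^5),$$
the left side of the identity is at most $\frac{qr}2-\frac{qr^2}{6\pi}+\frac{rq^2}{6\pi}+O(r^5)$. Therefore
$$\sqrt2\,\Phi\le-\frac{qr^2}{6\pi}+\frac{2rq^2}{3\pi}+O(r^5+n^{-2/5})=-\frac{r^3}{96\pi}+O(r^5+n^{-2/5}).$$
Thus $\Phi<-\epsilon$ when the constant in $r$ is large and $\epsilon_0$ is small. Gordon's inequality and Lemma 1 finish the proof. ∎

### A.4 Proof of Proposition 3

We first bound how well noisy observations locate a half-normal vector. The exact constant $\sqrt2$ matters.

**Lemma 2.** *Let $n^{-1/2}\le\theta\le c$ and fix $q\in\mathbb R^k$. Let $b,z_1,\dots,z_k$ be independent standard Gaussian vectors. Let $L$ be a subspace of dimension at most $n\theta^2$ determined by $b_-$, the vectors $z_l+q_lb_+$, and independent randomness. Except with probability $2e^{-n\theta^2}$,*
$$1/\operatorname{dist}(b_+,L)\le\sqrt2(1+C\theta)|q|+C.$$

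*Proof.* Reveal one more observation, so that the posterior precision $1+|q|^2$ increases to $\tau=(|q|+C')^2$ for a large constant $C'$. Given the observations, the coordinates of $b_+$ are independent. Where $b_j>0$, the variable $\sqrt\tau\, b_j$ is $N(m_j,1)$ conditioned to be positive, with
$$m_j=\big((\tau-1)b_j+N(0,\tau-1)\big)/\sqrt\tau .$$

Its variance is $1-H(m_j)(H(m_j)+m_j)$, where $H$ is the ratio of the normal density to the normal distribution function. This variance lies in $[0,1]$ and is at least $1-Ce^{-m_j}$. Moreover, $\mathbb E[e^{-m_j}\mathbb 1_{b_j>0}]\le C/\sqrt\tau$. By Hoeffding's inequality, the average posterior variance of the $n$ coordinates of $\sqrt\tau\, b_+$ is at least $1/2-C/\sqrt\tau-\theta$, except with probability $e^{-n\theta^2}$.

Let $f=\sqrt\tau\operatorname{dist}(b_+,L)$. Projecting away from $L$ removes at most $\theta^2$ from this average, so the posterior mean of $f^2$ is at least $1/2-C/\sqrt\tau-2\theta$. The posterior law of the nonzero coordinates of $\sqrt\tau\, b_+$ is 1-strongly log-concave, and $f$ is $n^{-1/2}$-Lipschitz in them. Gaussian concentration gives $f\ge1/\sqrt2-C\theta-C/\sqrt\tau$, except with probability $e^{-n\theta^2}$. Rearranging proves the lemma. ∎

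If $T>1/\delta$, then Proposition 3 follows from Cauchy–Schwarz. Assume $T\le1/\delta$, and let $\theta=C_2\delta$ for a large constant $C_2$. By Lemma 1, it suffices to show that the claim fails with $Q$-probability at most $e^{-n\theta^2/4}$.

We expose the matrix one query at a time, as in Simchowitz, El Alaoui, and Recht (2018). The recursion in Step 3 is an analogue of the state-evolution bound of Celentano, Montanari, and Wu (2020), which covers a fixed number of entrywise Lipschitz updates.

**Step 1: the form of the answers.** Orthonormalize the right queries into $u_1,u_2,\dots$ and the left queries into $v_1,v_2,\dots$, starting from $v_0=\hat x$. If a query adds no new direction, add one by a fixed rule. Let $U_k$ and $V_k$ be the spans after round $k$, with $U_0=\{0\}$. Define
$$r=A\hat y,\quad R_k=1/\operatorname{dist}(\hat y,U_k),\quad y_k=R_kP_{U_k}^\perp\hat y,\quad\beta_k=\langle u_k,y_{k-1}\rangle,\quad p_k=\beta_kR_k .$$
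Then $R_{k-1}=R_k\sqrt{1-\beta_k^2}$, so $\sum_{l\le k}p_l^2=R_k^2-1$.

Given $(a,b,g,h,\nu)$ and all earlier products, the block $P_V^\perp AP_{U+\mathbb R\hat y}^\perp$ is still a fresh Gaussian block, where $U,V$ are the current spans. Hence there are standard Gaussian vectors $z_k,z_k'$, each independent of everything before it, such that
$$Au_k\equiv\beta_kAy_{k-1}+\sqrt{1-\beta_k^2}\,z_k\pmod{V_{k-1}},$$
$$A^\top v_k\equiv z_k'+\big(\langle v_k,Ay_k\rangle-\langle z_k',y_k\rangle\big)y_k\pmod{U_k}.$$
Since $y_k=(y_{k-1}-\beta_ku_k)/\sqrt{1-\beta_k^2}$, induction gives
$$R_kAy_k\equiv Z_k:=r-\sum_{l\le k}p_lz_l\pmod{V_{k-1}}.$$

Define the scalars
$$q_k=\langle v_k,Z_k\rangle-R_k\langle z'_k,y_k\rangle,\qquad p_k'=\delta\langle\mathbf 1,\hat y\rangle p_k,\qquad q_k'=q_k/\|b_+\|,$$
and the *observations*
$$o_k=z_k-p_ka_--p_k'g,\qquad o_k'=z_k'+q_k'b_+ .$$
By (1), $o_k\equiv z_k+p_kr\pmod{\mathbb R\mathbf 1}$. Consequently,
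$$Z_k\equiv R_k^2\,r-\sum_{l\le k}p_lo_l\pmod{\mathbb R\mathbf 1}.\tag{3}$$
Substituting into the formulas for the answers gives
$$Au_k\equiv\sqrt{1-\beta_k^2}\,o_k-\frac{\beta_k}{R_{k-1}}\sum_{l<k}p_lo_l\pmod{V_{k-1}+\mathbb R\mathbf 1},\qquad A^\top v_k\equiv o'_k\pmod{U_k}.$$
Also, $A^\top v_0\in\operatorname{span}(b_-,\mathbf 1,h)$. Thus every exact answer is a linear combination of $\mathbf 1$, $h$, $b_-$, and the vectors $u_l,v_l,o_l,o_l'$ produced so far.

**Step 2: freezing the scalars.** Call the coefficients of these combinations, together with all $p_k,p_k',q_k'$, the *advice*. It consists of $O(T^2)$ numbers.

Let $Q'$ be the following modified experiment. The oracle rounds the advice to multiples of $\eta^2$ and recomputes the observations and the answer. It uses the recomputed answer whenever that answer is within Euclidean distance $\eta^{3/2}$ of the exact one, and then it adds the usual noise. The formulas of Step 1 remain valid under $Q'$. The likelihood ratio $dQ/dQ'$ has second moment at most $e^{2T\eta}$, so $Q(E)\le2Q'(E)^{1/2}$. We work under $Q'$ from now on.

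Except with probability $CTe^{-n\theta^2}$, the following hold.

1. The norms of $a,b,r,z_l,z'_l$ and the operator norm of $A$ are $O(1)$, and $\|b_+\|\ge c$.
2. $\|\sum_lt_lz_l\|\le(1+C\theta)|t|$ for all $t\in\mathbb R^T$.
3. $\sum_{1\le l<m}\langle v_l,z_m\rangle^2+\sum_l\langle z_l',y_l\rangle^2\le C\theta^2$.

For the third item, $n$ times the sum is a $\chi^2$ variable with at most $T^2$ degrees of freedom. As long as $R_k\le n$, the first item bounds the advice by $n^{C}$, and the oracle does use the recomputed answers. There are $e^{O(T^2\sqrt n)}=e^{o(n\theta^2)}$ rounded advice strings with entries of this size.

For each fixed string, define its *replay* by running the attacker on the noisy answers that the string prescribes. A replay depends only on $a_+$, $b_-$, $h$, independent randomness, and observations $o_l,o_l'$ whose coefficients are now constants. The actual run agrees with the replay of its own advice. We may therefore apply Lemma 2 to all replays and all rounds at once, by a union bound. Rounding errors are absorbed in the constants below.

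**Step 3: $R_T\le CT$.** Fix $k<T$ and suppose inductively that $R_k\le n$. Apply Lemma 2 to $-a$, treating $g$ as independent randomness, with $L=\operatorname{span}(V_k,\mathbf 1,g,o_1,\dots,o_k)$. By (1), (3), and $\sum_{l\le k}p_l^2\le R_k^2$,
$$\|P_{V_k}^\perp Z_k\|\ge R_k^2\operatorname{dist}(a_-,L)\ge(1-C\theta)R_k/\sqrt2-C .$$
Item 2 gives $\|Z_k\|\le(1+C\theta)R_k+C$. By Pythagoras,
$$\|P_{V_k}Z_k\|\le(1+C\theta)R_k/\sqrt2+C .$$

For $l\le k$, we have
$$q_l=\langle v_l,Z_k\rangle+\sum_{l<m\le k}p_m\langle v_l,z_m\rangle-R_l\langle z'_l,y_l\rangle .$$
Item 3 therefore yields
$$|(q_1,\dots,q_k)|\le\|P_{V_k}Z_k\|+C\theta R_k\le(1+C\theta)R_k/\sqrt2+C .$$

The space $U_{k+1}$ is chosen using only the first $k$ rounds. Apply Lemma 2 to $b$ with $L=U_{k+1}$, and multiply by $\|b_+\|$:
$$R_{k+1}\le\sqrt2(1+C\theta)|(q_1,\dots,q_k)|+C\le(1+C\theta)R_k+C .$$
Since $R_0=1$ and $\theta T\le C_2$, this gives $R_{k+1}\le CT\le n$ and closes the induction.

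**Step 4: the key stays hidden.** By Step 3, the actual advice satisfies $|p'|\le\delta R_T\le C\delta T$. Fix any advice string with this property. Let $e$ be the unit direction of $x'-x_w$ in its replay, with $e=0$ if $x'=x_w$.

The replay depends on $g$ only through the shifts $-p_l'g$ in the observations $o_l$. Without these shifts, $e$ would be independent of $g$, and Hoeffding's inequality would give $\Pr[|\langle g,e\rangle|>t]\le2e^{-cnt^2}$. Given $g$, the likelihood ratio introduced by the shifts has second moment $e^{n|p'|^2\|g\|^2}\le e^{Cn\delta^2T^2}$. By Cauchy–Schwarz,
$$\Pr\big[|\langle g,e\rangle|>t\big]\le2\exp\big(Cn\delta^2T^2-cnt^2/2\big).$$
This is at most $e^{-n\theta^2}$ for $t=C'\delta T$ with $C'$ large. After the union bound over advice, the total failure probability is $e^{-(1-o(1))n\theta^2}$ under $Q'$. It is thus at most $e^{-n\theta^2/4}$ under $Q$. ∎

### A.5 Repairing a Strategy

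Both algorithms need to turn a bound on the mean-square loss into a bound against every column.

**Lemma 3.** *W.h.p., the following holds for all $x\ge0$ with $\|x\|\le n$, all $\kappa\ge0$, and all $\rho\in[1/n,1]$. If $\|(A^\top x+\kappa\mathbf 1)_-\|\le\rho$, then $O(\log n)$ traversals find $d\ge0$ with $\|d\|\le C\rho$ and $A^\top(x+d)\ge-(\kappa+C\rho)\mathbf 1$.*

*Proof.* Call a vector *sparse* if it has at most $pn$ nonzero entries, where $p$ is a small constant rounded so that $pn$ is an integer. For fixed unit vectors $w,w'$, the quantity $2\langle(Aw)_+,Aw'\rangle$ is an average of independent subexponential variables with mean $\langle w,w'\rangle$. Sparse unit vectors have a net of size $e^{O(np\log(1/p))}$, and $A$ has operator norm at most 3 w.h.p. By Bernstein's inequality, w.h.p., all sparse $w,w'$ satisfy
$$|\langle2A^\top(Aw)_+-w,\,w'\rangle|\le\tfrac15\|w\|\|w'\| .\tag{4}$$

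Set $x_0=x$, $\rho_k=4^{-k}\rho$, and $\kappa_k=\kappa+\sum_{l=0}^{k}\rho_l/\sqrt p$. Iterate
$$w_k=(A^\top x_k+\kappa_k\mathbf 1)_-,\qquad x_{k+1}=x_k+2(Aw_k)_+ .$$
We claim that $w_k$ is sparse and $\|w_k\|\le\rho_k$. For $k=0$, this follows from Markov's inequality.

For the inductive step, let $e=2A^\top(Aw_k)_+-w_k$, so that $A^\top x_{k+1}\ge-\kappa_k\mathbf 1+e$. By (4), every restriction of $e$ to $pn$ coordinates has norm at most $\rho_k/5<\rho_{k+1}$. Fewer than $pn$ entries of $e$ therefore exceed $\rho_{k+1}/\sqrt p$ in absolute value. The vector $w_{k+1}$ is supported on these entries and is dominated by their absolute values, which proves the claim.

After $O(\log n)$ steps, every entry of $w_k$ is at most $\rho$. Moreover, $\|x_k-x\|\le6\sum_l\rho_l=O(\rho)$. Round-off is absorbed by doubling $\rho$ at the start and by the gap between $1/5$ and $1/4$. ∎

### A.6 Proof of Theorem 2

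We may ignore round-off in the main loop. Indeed, after division by $\sqrt{1+\eta^2}$, the projected replies have the law of exact projected replies for $(A+\eta W)/\sqrt{1+\eta^2}$. This matrix has the same law as $A$ and is within $O(\eta)$ of it in operator norm.

Let $\sigma_F^2=\mathbb EF(Z)^2$ and $\sigma_G^2=\mathbb EG(Z)^2$, so that $\sigma_F\sigma_G=1/2$. Since $1/2\le\sigma_F^2\le1/2+O(\lambda^3)$, we have $\kappa=O(\lambda^3)$. Also,
$$\mathbb EF'(Z)=\tfrac12,\qquad\mathbb EF'(Z)^2=\tfrac12-\tfrac14\Pr[|Z|\le\lambda],\qquad\mathbb EG'(Z)^2\le\tfrac12 .$$

Each $\xi_t$ and $\zeta_t$ is standard Gaussian given the past. Hence $\Xi=(\xi_t)$ and $\Theta=(\zeta_t)$ are standard Gaussian $n\times T$ matrices. Let $\mu=n^{-2/5}$, and note that $T=O(n^{1/30}\log n)$. By Bernstein's inequality and a net of size $e^{O(T\log n)}$, w.h.p. every quantity $\langle f_1(\Xi\alpha),f_2(\Xi\alpha')\rangle$ is within $\mu$ of its mean. This holds uniformly over $|\alpha|=|\alpha'|=1$ and $f_1,f_2\in\{1,\mathrm{id},F,G\}$, and likewise for $\Theta$.

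*Contraction.* For jointly Gaussian standard normals $Z,Z'$, the Hermite expansion gives $\mathbb E(f(Z)-f(Z'))^2\le\mathbb Ef'(Z)^2\cdot\mathbb E(Z-Z')^2$. We have $|\beta^{(t+1)}-\beta^{(t)}|=\|x^{(t+1)}-x^{(t)}\|$, and similarly for $\alpha$ and $y$. Applying the inequality to $F$ and then to $G$ gives
$$|\beta^{(t+1)}-\beta^{(t)}|^2\le\frac{\mathbb EF'^2\,\mathbb EG'^2}{\sigma_F^2\sigma_G^2}\,|\beta^{(t)}-\beta^{(t-1)}|^2+C\mu .$$
The fraction is at most $1-c\lambda$. Since $\mu=o(\lambda^7)$, our choice of $T$ gives $|\beta^{(T)}-\beta^{(T-1)}|\le\lambda^3$.

*Payoffs.* For $l\le m$, we have $\langle Au_l,v_m\rangle=\langle\xi_l,v_m\rangle$. Therefore
$$A^\top v_m=\zeta_m+\sum_{l\le T}\big(\langle\xi_l,v_m\rangle-N_{lm}\big)u_l,$$
where $N_{lm}=\langle\zeta_m,u_l\rangle$ for $l\le m$ and $N_{lm}=\langle\xi_l,v_m\rangle$ for $l>m$. Each $N_{lm}$ is $N(0,1/n)$, so $\|N\|_F\le\mu$ w.h.p.

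Now sum with weights $\beta^{(T)}_m$. Uniform concentration and $\mathbb E[ZF(Z)]=1/2$ give, up to errors of norm $O(\mu)$,
$$\sum_l\langle\xi_l,x^{(T)}\rangle u_l\approx\frac{y^{(T)}}{2\sigma_F}=\sigma_G\,y^{(T)}\approx G(-\Theta\beta^{(T-1)}).$$
With $z=\Theta\beta^{(T-1)}$, the vector $A^\top x^{(T)}$ is thus within distance $O(\lambda^3)$ of
$$z+G(-z)=\max(z,-\kappa)\ge-\kappa\mathbf 1 .$$

Apply Lemma 3 with $\rho=C\lambda^3$. Since $\langle\mathbf 1,x^{(T)}\rangle\ge c$, the rescaled output has exploitability at most $\operatorname{val}(A)+C\lambda^3\le\epsilon$. It has norm $O(1)$ and is independent of $g$, so its score is $o(\delta)$ w.h.p. ∎

### A.7 Proof of Theorem 3

On the support of $x_w$, the vector $Ay_w$ takes two values, and the lower one identifies the green actions. The attacker can therefore form the entrywise product $e=x_w\circ g$ and the number $t=s(x_w)/\langle g,e\rangle=O(\delta)$. The vector $x=x_w-te$ is nonnegative, with $\langle g,x\rangle=0$ and $\langle\mathbf 1,x\rangle=1-O(\delta^2)$.

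To bound $A^\top e$, work under $Q$ and put $e_\perp=P_{\hat x}^\perp e$. Then
$$A^\top e=\langle e,\hat x\rangle A^\top\hat x+\langle e_\perp,A\hat y\rangle\hat y+P_{\hat y}^\perp W^\top e_\perp .$$
The following estimates fail with probability small enough for Lemma 1. The first term has norm $O(\delta)$, by Bernstein's inequality applied to $\langle g,a_+^2\rangle$. The second has norm $O(\delta)$ by (1), because $e_\perp$ and $a_-$ have disjoint supports. Given $a,b,g$, the third is a centered Gaussian vector with covariance at most $\|e\|^2I\preceq CI$. For any constant $L\ge1$, Gaussian concentration gives
$$\|(A^\top e-L\mathbf 1)_+\|\le C\big(e^{-cL^2}+\delta\big).$$
By Lemma 1, this also holds w.h.p. under the true law.

Proposition 1 gives $A^\top x_w\ge-C\delta\mathbf 1$. Hence Lemma 3 applies to $x$ with $\kappa=CL\delta$ and $\rho=C\delta(e^{-cL^2}+\delta)$. After repair and rescaling, the exploitability is $O(L\delta)$ and the score has absolute value at most $C\rho$. Choose $L$ large and $\delta_0$ small, so that $C\rho\le s(x_w)/100$. Since $\operatorname{ex}(x_w)\ge c\delta$ when $\delta'=\delta$, the theorem follows. ∎
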